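# Labeling with One-Sided Distances and a Θ(log log k) Integrality Gap for Linear k-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the labeling problem with one-sided distances. The labels are $1,\dots,k$, the objects are the vertices of a weighted directed graph, and an arc pays a penalty only if the label increases along it. Chekuri, Khanna, Naor and Zosin showed that their linear program is exact for the linear metric and has integrality gap at most $2+\sqrt2$ for the truncated linear metric. We ask what happens when only increases are charged.

We determine the gap, up to absolute constants, when all arcs use the same nondecreasing concave penalty $p$ with $p(0)=0<p(1)$. For arbitrary assignment costs it is $\Theta(k\,p(1)/p(k-1))$. For unimodal assignment costs, the kind that arise in image restoration, it is $\Theta(\log\log(R+3))$, where $R$ is the largest ratio $b/a$ with $1\le a\le b<k$ and $p(b)\le 2p(a)$. For the linear penalty truncated at $M<k$, we have $R=\Theta(k/M)$. The case $M=1$ contains the Linear $k$-Cut problem, for which we improve the $O(\log k)$ approximation to $O(\log\log k)$ and prove a matching bound on the flow-cut gap. Assuming the Unique Games Conjecture, our ratios for unimodal costs and for Linear $k$-Cut are optimal up to a constant factor.

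## 1 Introduction

In the metric labeling problem of Kleinberg and Tardos [16], each object must receive a label, and related objects should receive nearby labels. Some relations have a direction. We may believe that one surface lies behind another, or that a signal does not increase with time, and we may want to charge only for violations of that belief.

Formally, we are given a directed graph $G=(V,E)$ with weights $w(u,v)\ge0$, labels $1,\dots,k$ with $k\ge2$, and assignment costs $c(u,i)\in[0,\infty]$. We seek a labeling $f$ that minimizes

$$Q(f)=\sum_{u\in V}c(u,f(u))+\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)),\qquad d(i,j)=p\big((j-i)^+\big).$$

Throughout the paper, the *penalty* $p$ is a nondecreasing concave function on $\{0,\dots,k-1\}$ with $p(0)=0<p(1)$.

For metric distances the problem is well understood. The linear program of Chekuri, Khanna, Naor and Zosin [3], now called the earthmover relaxation, has worst-case gap $\Theta(\log k)$ [3, 10, 14]. Under the Unique Games Conjecture (UGC) [15], its gap is also the threshold of approximability [18]. These results rely on the symmetry of $d$, although the program itself does not.

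**The One-Sided Truncated Linear Distance** Gupta and Tardos [12] gave a 4-approximation for the truncated linear metric $\min\{M,|i-j|\}$. The ratio was improved to $2+\sqrt2$ in [3], and this ratio was later attained by local search [17]. The one-sided version is $d(i,j)=\min\{M,(j-i)^+\}$. Without truncation, the line rounding of [3] remains exact for it. So neither truncation nor one-sidedness alone creates a large gap. To our knowledge, their combination has not been examined for general $M$.

The answer turns out to depend on the assignment costs. In the restoration problem that motivates [3, 12], the cost of a label grows as it moves away from an observed value. We call the costs *unimodal* if each $c(u,\cdot)$ is first nonincreasing and then nondecreasing. This includes convex costs, interval constraints, and vertices whose label is fixed in advance.

**Linear $k$-Cut** One special case has been studied under another name. In Linear $k$-Cut we are given terminals $s_1,\dots,s_k$ in a directed graph. We must delete arcs of minimum weight so that no path leads from $s_i$ to $s_j$ for $i<j$. This is our problem with $M=1$ and with the label of $s_i$ fixed to $i$.

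Erbacher, Jaeger, Talele and Teutsch [9] gave an $O(\log k)$-approximation, and a variant is central to the parameterized algorithm for directed feedback vertex set [5]. Chekuri and Madan [4] related the approximability of multicut problems with a fixed demand pattern to the flow-cut gap. Bérczi, Chandrasekaran, Király and Madan [2] showed that $\sqrt2$ is the optimal ratio for $k=3$ under the UGC. We know of no earlier sublogarithmic ratio, and of no earlier lower bound that grows with $k$.

**Our Results** Logarithms are to base 2. Define the *plateau ratio* of $p$ by

$$R=\max\{\,b/a\;:\;1\le a\le b\le k-1,\ p(b)\le 2p(a)\,\},$$

where $a$ and $b$ are integers, and put $\Lambda(R)=\log\log(R+3)$. We prove the following bounds on the integrality gap of the earthmover relaxation. All hidden constants are absolute.

- For arbitrary assignment costs, the gap is within a factor 2 of $(k-1)p(1)/p(k-1)$.
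- For Linear $k$-Cut, the gap is $\Theta(\log\log k)$, and so is the flow-cut gap. The upper bound comes with a deterministic polynomial-time algorithm.
- For unimodal assignment costs, the gap is $\Theta(\Lambda(R))$. The upper bound comes with a randomized polynomial-time algorithm.

Under the UGC, the last two ratios cannot be improved by more than a constant factor. In particular, Linear $k$-Cut then has no constant-factor approximation. A proof of the UGC has recently been announced [19]; we keep it as a hypothesis.

For the penalty $\min\{M,t\}$ with integer $1\le M<k$, the gap is thus $\Theta(k/M)$ for arbitrary costs and $\Theta(\Lambda(k/M))$ for unimodal costs. For $p(t)=t^\alpha$ with $0<\alpha\le1$, it is $\Theta(k^{1-\alpha})$ for arbitrary costs but $O(\log(2/\alpha))$ for unimodal costs.

Our algorithm is a binary search for an approximate median that may stop early, with a tolerance that depends on the largest power of two dividing the round number. For the lower bound, we show that any monotone way of choosing a median behaves, on suitable inputs, like an *online* stopping rule. One logarithm comes from this reduction, and the other from a lower bound for stopping rules.

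Several ideas have relatives elsewhere. Choosing a scale before choosing a point underlies the private median algorithm of Beimel, Nissim and Stemmer [1]. Stability under uniform perturbations of a distribution function is studied by Cohen et al. [6]. Neither work requires monotonicity. The nested intervals of Section 6.1 are inspired by the lower bound for private online thresholds in [7], and our test arcs join interlaced tuples, as in Kalton's graphs [13]. The choice of scales in Section 5 is the usual one for concave costs; see, for example, [11].

**Outline:** Section 2 describes the relaxation, and Section 3 treats arbitrary assignment costs. Section 4 gives the algorithm for Linear $k$-Cut, and Section 5 extends it to all concave penalties. Section 6 proves the matching lower bounds.

## 2 The Linear Programming Formulation

We use the program of [3], with one set of link variables for each arc.

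$$\text{(I)}\qquad\min\ \sum_{u\in V}\sum_i c(u,i)\,x(u,i)+\sum_{(u,v)\in E}w(u,v)\,d_{LP}(u,v)$$

subject to $x\ge0$ and

$$\sum_i x(u,i)=1,\qquad \sum_j x(u,i,v,j)=x(u,i),\qquad\sum_i x(u,i,v,j)=x(v,j).$$

Here $d_{LP}(u,v)=\sum_{i,j}d(i,j)\,x(u,i,v,j)$. One might require parallel and antiparallel arcs to share their variables. This does not affect our results: since $d$ satisfies the triangle inequality, subdividing an arc preserves the integer optimum and does not increase the value of (I).

For a fixed arc $(u,v)$, a *link* is a pair $e=(i,j)$, and $x_e=x(u,i,v,j)$. The link is *rising* if $j>i$, and then $|e|=j-i$. Sums over $e$ always range over rising links, so $d_{LP}(u,v)=\sum_e x_e\,p(|e|)$. Let $F_u(z)=\sum_{i\le z}x(u,i)$. We often use the fact that $\bar p(t)=p(t)/t$ is nonincreasing.

**Lemma 2.1** *For every arc $(u,v)$ and every $z$, we have $F_u(z)-F_v(z)\le\sum_{i\le z<j}x(u,i,v,j)$.*

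**Proof.** The left side equals the right side minus the mass of the links with $j\le z<i$. □

Call $z$ *central* for a distribution if each of the sets $\{i\le z\}$ and $\{i\ge z\}$ has probability at least $3/16$.

**Lemma 2.2** *If $c(u,\cdot)$ is unimodal and $z$ is central for $x(u,\cdot)$, then $c(u,z)\le\frac{16}3\sum_i c(u,i)\,x(u,i)$.*

**Proof.** By unimodality, $c(u,i)\ge c(u,z)$ holds either for all $i\le z$ or for all $i\ge z$. □

**Linear $k$-Cut as a labeling problem.** Let $p(t)=1$ for $t\ge1$. Let $c(s_i,j)=\infty$ for $j\ne i$, and let all other assignment costs be zero. Given a labeling with $f(s_i)=i$, deleting the arcs along which $f$ increases gives a feasible cut. Conversely, given a feasible cut, label $v$ with the least $i$ such that $s_i$ still reaches $v$, or with $k$ if there is none. Then $f(s_i)=i$, and $f$ increases only along deleted arcs. The two problems are therefore the same.

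The standard relaxation of Linear $k$-Cut, which we call (D), minimizes $\sum w(u,v)\,y(u,v)$ over lengths $y\ge0$ that give every path from $s_i$ to $s_j$, $i<j$, length at least 1. It is dual to a maximum multicommodity flow, and its gap is the flow-cut gap. Along such a path $F_\cdot(i)$ falls from 1 to 0, so Lemma 2.1 shows that $y=d_{LP}$ is feasible for (D). Hence the value of (D) is at most that of (I). We prove the upper bound against (D) and the lower bound against (I).

## 3 Arbitrary Assignment Costs

Without an assumption on the costs, the line rounding of [3] is essentially the best possible.

**Theorem 1** *For arbitrary assignment costs, the integrality gap of (I) lies between $\lfloor k/2\rfloor\,p(1)/p(k-1)$ and $(k-1)\,p(1)/p(k-1)$.*

**Proof.** Choose $\theta$ uniformly in $(0,1)$, and let $f(u)$ be the least $z$ with $F_u(z)\ge\theta$. The expected assignment cost equals that of (I). By Lemma 2.1,

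$$\mathbf E[d(f(u),f(v))]\le p(1)\sum_z(F_u(z)-F_v(z))^+\le p(1)\sum_e x_e|e|\le\frac{p(1)}{\bar p(k-1)}\,d_{LP}(u,v).$$

For the lower bound let $m=\lfloor k/2\rfloor$. Take two vertices, with arcs $(u,v)$ and $(v,u)$ of weight 1. Using costs in $\{0,\infty\}$, restrict $u$ to $1,3,\dots,2m-1$ and $v$ to $2,4,\dots,2m$. Every labeling pays at least $p(1)$.

In (I), give each vertex the uniform distribution on its labels. On $(v,u)$, match $2i$ to $2i-1$, at no cost. On $(u,v)$, match $2i+1$ to $2i$ and match $1$ to $2m$. This costs at most $p(k-1)/m$. □

## 4 Improved Approximation for Linear $k$-Cut

Let $F$ be the distribution function of a distribution on $\{1,\dots,q\}$, $q\ge2$, with $F(0)=0$ and $F(z)=1$ for $z\ge q$. Put $h=\lceil\log q\rceil$ and $H=\max\{1,\lceil\log h\rceil\}$. Let $\nu(j)$ be the exponent of the largest power of two dividing $j$, and define the tolerances

$$\rho_j=\frac18+\frac{\nu(j)}{8H}\in\Big[\frac18,\frac14\Big],\qquad 1\le j\le h.$$

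**The rounding procedure:** Given a threshold $\theta\in\Theta=[7/16,9/16]$, we compute $\mathrm{Search}(F,\theta)$ as follows. Start with $l=0$ and $r=2^h$. In round $j=1,\dots,h$:

1. Let $z=(l+r)/2$. If $F(z)\ge\theta$, set $r=z$. Otherwise set $l=z$.
2. If $F(l)\ge\theta-\rho_j$, return $l$.
3. If $F(r)\le\theta+\rho_j$, return $r$.

If no round returns, return $r$.

**Analysis:** We show that the output is central, that it is monotone, and that it takes few values as $\theta$ varies.

**Lemma 4.1** *The output is central. In particular it lies in $\{1,\dots,q\}$.*

**Proof.** We always have $F(l)<\theta\le F(r)$. So an output $z$ of step 2 or step 3 has $3/16\le F(z)\le13/16$. After round $h$ we have $r=l+1$, so $F(r)\ge7/16$ and $1-F(r-1)>7/16$. □

**Lemma 4.2** *If $F'(z)-\theta'\ge F(z)-\theta$ for all $z$, then $\mathrm{Search}(F',\theta')\le\mathrm{Search}(F,\theta)$.*

**Proof.** An execution always ends with an output in its current interval $[l,r]$. Consider the first step at which the two executions differ. If it is step 1, the primed execution keeps the left half and the other keeps the right half. If it is step 2, the primed execution returns $l$. If it is step 3, the unprimed execution returns $r$. The inequality follows in each case. □

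**Lemma 4.3** *For fixed $F$, the output takes at most $6H+6$ values as $\theta$ ranges over $\Theta$.*

**Proof.** Ignore steps 2 and 3 for a moment. Let $j^*$ be the first round in which the outcome of step 1 depends on $\theta\in\Theta$, with $j^*=h+1$ if there is none.

If $j^*\le h$, the midpoint $z$ of that round has $F(z)\in\Theta$, so $|F(z)-\theta|\le\rho_{j^*}$. Every execution that reaches this round therefore returns in it, with either $z$ or the previous left endpoint. If $j^*=h+1$, the final return contributes one value. In both cases it remains to count the returns in rounds $j<j^*$.

In these rounds, the interval $[l_j,r_j]$ produced by step 1 does not depend on $\theta$. Put $a_j=F(l_j)+\rho_j$, and note that $F(l_j)$ is nondecreasing in $j$. Let $j_1<\dots<j_t<j^*$ be the rounds in which some execution returns in step 2. For each such round $j$, there is a $\theta\in\Theta$ with

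$$a_i<\theta\le a_j\qquad\text{for all }i<j.$$

Thus $a_j$ exceeds all earlier terms, and $a_{j_1},\dots,a_{j_{t-1}}$ all lie in $\Theta$.

We claim that any two of these rounds $j<j'$ satisfy

$$16H\,(a_{j'}-a_j)-\big(\nu(j')-\nu(j)\big)\ge1.\tag{1}$$

There are three cases.

- $\nu(j')<\nu(j)$: the claim holds because $a_{j'}>a_j$.
- $\nu(j')>\nu(j)$: the claim holds because $a_{j'}-a_j\ge(\nu(j')-\nu(j))/(8H)$.
- $\nu(j')=\nu(j)$: the index $i=j+2^{\nu(j)}$ lies strictly between $j$ and $j'$, and $\nu(i)>\nu(j)$. Hence $a_{j'}>a_i\ge a_j+1/(8H)$, and the claim holds.

Summing (1) over consecutive pairs among $j_1,\dots,j_{t-1}$ gives $t-2\le16H\cdot\frac18+H=3H$.

The same argument, applied to $-F(r_j)+\rho_j$ and $-\theta$, shows that step 3 returns in at most $3H+2$ rounds before $j^*$. The total number of values is at most $2(3H+2)+2$. □

Write $\gamma(q)=48(H+1)$. This is nondecreasing in $q$ and is $O(\Lambda(q))$.

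**Lemma 4.4** *Suppose that $F(z)-F'(z)\le\varepsilon$ for all $z$, and let $\theta$ be uniform in $\Theta$. Then*

$$\mathbf{Pr}[\mathrm{Search}(F',\theta)>\mathrm{Search}(F,\theta)]\le\gamma(q)\,\varepsilon.$$

**Proof.** By Lemmas 4.2 and 4.3, $\Theta$ splits into at most $6H+6$ intervals on which $\mathrm{Search}(F,\cdot)$ is constant. If $\theta$ and $\theta+\varepsilon$ lie in the same interval, Lemma 4.2 gives

$$\mathrm{Search}(F',\theta)\le\mathrm{Search}(F,\theta+\varepsilon)=\mathrm{Search}(F,\theta).$$

The remaining thresholds have measure at most $(6H+6)\varepsilon$, and $\Theta$ has length $1/8$. □

**Theorem 2** *There is a deterministic polynomial-time algorithm for Linear $k$-Cut whose cost is at most $\gamma(k)=O(\log\log k)$ times the value of (D).*

**Proof.** Let $y$ be optimal for (D). Put $F_v(k)=1$, and for $1\le z<k$ put

$$F_v(z)=\big(1-\mathrm{dist}_y(\{s_1,\dots,s_z\},v)\big)^+.$$

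Each $F_v$ is a distribution function, and $F_{s_i}$ is that of the point mass at $i$. Every arc satisfies $F_u(z)-F_v(z)\le y(u,v)$.

Set $f(v)=\mathrm{Search}(F_v,\theta)$, with one random $\theta$ for all vertices. Lemma 4.1 gives $f(s_i)=i$. By Lemma 4.4, the arc $(u,v)$ is cut with probability at most $\gamma(k)\,y(u,v)$.

The labeling depends on $\theta$ only through comparisons with the polynomially many numbers $F_v(z)$ and $F_v(z)\pm\rho_j$. We can therefore try all outcomes and keep the best. □

## 5 Concave Penalties

We now apply Search on the scales where $p$ is nearly constant, and the line rounding on the scales where $p$ is nearly linear. Extend $p$ by $p(t)=p(k-1)$ for $t\ge k$, and let $N=2^{\lceil\log k\rceil}$.

Put $P_0=1$. Given $P_j<2N$, let $P_{j+1}$ be the least power of two $P\in(P_j,2N]$ such that

$$p(P)\ge2p(P_j)\qquad\text{and}\qquad\bar p(P)\le\bar p(P_j)/2.\tag{2}$$

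If there is none, let $P_{j+1}=2N$. The sequence ends with $P_s=2N$. Write $q_j=P_{j+1}/P_j$.

At least one inequality of (2) fails for $P=P_{j+1}/2$. We call level $j$ *flat* if the first one fails, and *linear* otherwise.

**Lemma 5.1** *A flat level has $p(P_{j+1})\le4p(P_j)$ and $q_j\le8R$. A linear level has $\bar p(P_j)\le4\bar p(P_{j+1})$. Moreover, for every integer $\ell\ge1$,*

$$\sum_{j=0}^s p(P_j)\min\{1,\ell/P_j\}\le5\,p(\ell).$$

**Proof.** The two bounds with a factor 4 follow from $p(t)\le p(2t)\le2p(t)$.

For the bound on $q_j$, note that $P_{j+1}\le8(k-1)$. If $P_j>k-1$, then $q_j\le8$. Otherwise take $a=P_j$ and $b=\min\{P_{j+1}/2,\,k-1\}$ in the definition of $R$, and use $P_{j+1}\le8b$.

Each term of the sum is at most $p(\ell)$. By (2), the terms with $j<s$ at least double from one to the next while $P_j\le\ell$, and at least halve once $P_j>\ell$. These two ranges contribute at most $2p(\ell)$ each, and $j=s$ contributes at most $p(\ell)$. □

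**The rounding procedure:** Choose $\sigma$ uniformly from $\{0,\dots,N-1\}$ and add it to all labels; it is subtracted again at the end. A *$j$-block* is a set of integers of the form $(tP_j,(t+1)P_j]$. Every vertex starts in the $s$-block $(0,2N]$.

For $j=s-1,\dots,0$, each vertex $u$ chooses one of the $q_j$ $j$-blocks inside its current $(j+1)$-block. Number these from left to right. For $1\le z<q_j$, let $G_u(z)$ be the value of $F_u$ at the right end of the $z$th block, and put $G_u(0)=0$ and $G_u(q_j)=1$. We do not condition on the current block: mass outside it is simply credited to its first or last part.

- On a flat level, draw $\theta$ uniformly from $\Theta$ and choose block $z_u=\mathrm{Search}(G_u,\theta)$.
- On a linear level, draw $\theta$ uniformly from $[1/4,3/4]$ and choose the least $z_u$ with $G_u(z_u)\ge\theta$.

The threshold is shared by all vertices and is drawn afresh on each level. The final $0$-block is the label $f(u)$.

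**Lemma 5.2** *The label $f(u)$ is central for $x(u,\cdot)$.*

**Proof.** We show that the current block always has mass at least $3/16$ at or to the left of its right end, and at least $3/16$ at or to the right of its left end. This is true initially. On both kinds of level, $z_u$ is central for $G_u$. This gives the property at any end of the new block that is interior to the old one. An end shared with the old block inherits the property. □

**Lemma 5.3** *Every arc satisfies $\mathbf E[d(f(u),f(v))]\le(20\gamma(8R)+80)\,d_{LP}(u,v)$.*

**Proof.** We charge the arc to the first level $j$ on which $u$ and $v$ choose different blocks. The charge is zero if $z_v<z_u$.

Let $n_e$ be the number of boundaries between $j$-blocks that the rising link $e$ crosses. It depends only on $\sigma$, and

$$\mathbf E[n_e]=|e|/P_j,\qquad\mathbf{Pr}[n_e\ge1]=\min\{1,|e|/P_j\}.$$

Condition on $\sigma$ and on the earlier thresholds, and suppose that $u$ and $v$ share a $(j+1)$-block. By Lemma 2.1,

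$$\max_z\,(G_u(z)-G_v(z))\le\sum_e x_e\min\{1,n_e\},\qquad\sum_z(G_u(z)-G_v(z))^+\le\sum_e x_e\min\{q_j,n_e\}.$$

On a flat level the charge is at most $p(P_{j+1})\le4p(P_j)$. By Lemma 4.4, and after averaging over $\sigma$, its expectation is at most

$$4\gamma(8R)\sum_e x_e\,p(P_j)\min\{1,|e|/P_j\}.$$

On a linear level let $\Delta=(z_v-z_u)^+$. The charge is at most $p(2\Delta P_j)\le2\Delta\,p(P_j)$, and the conditional expectation of $\Delta$ is at most $2\sum_z(G_u(z)-G_v(z))^+$. After averaging over $\sigma$, the expected charge is at most

$$4\sum_e x_e\,\bar p(P_j)\min\{P_{j+1},|e|\}\le16\sum_e x_e\,p(P_{j+1})\min\{1,|e|/P_{j+1}\}.$$

Summing over the levels and applying Lemma 5.1 completes the proof. □

Lemmas 2.2, 5.2 and 5.3 give the following.

**Theorem 3** *For unimodal assignment costs, a solution of (I) can be rounded in randomized polynomial time to a labeling whose expected cost is $O(\Lambda(R))$ times as large.*

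## 6 Lower Bounds

### 6.1 Stopping Rules

Fix an integer $m\ge2$. Let $\mathcal T$ be the set of vectors of $2m$ nonnegative integers with sum at most $128m$, in lexicographic order. We call its elements *times*. Their number is

$$K=\binom{130m}{2m}\le2^{130m}.$$

A *stopping rule* assigns a value $S(A)\in\mathcal T\cup\{\infty\}$ to each nonempty set $A$ of at most $m$ times, subject to two conditions.

- (a) If $|A|=m$, then $\min A\le S(A)\le\max A$.
- (b) If $A$ and $A'$ have the same elements before time $\tau$, and $S(A)<\tau$, then $S(A')=S(A)$.

We think of $A$ as a set of arrival times. Condition (b) says that the rule cannot see the future.

Let $g_1,\dots,g_{2m}$ be independent, with $\mathbf{Pr}[g_j=a]=\frac18(\frac78)^{a-1}$ for $a\ge1$. Then

$$\mathbf{Pr}[g_j=a]\le\tfrac17\,\mathbf{Pr}[g_j>a]\qquad\text{for every integer }a\ge0.\tag{3}$$

Put $t_j=(g_1,\dots,g_j,0,\dots,0)$, so that $t_1<\dots<t_{2m}$. Let $\mathcal G$ be the event that $t_{2m}\in\mathcal T$. Since $\mathbf E[g_j]=8$, Markov's inequality gives $\mathbf{Pr}[\mathcal G]\ge7/8$. Define the interlaced sets

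$$A_{\rm odd}=\{t_1,t_3,\dots,t_{2m-1}\},\qquad A_{\rm even}=\{t_2,t_4,\dots,t_{2m}\}.$$

**Lemma 6.1** *For every stopping rule, $\mathbf{Pr}[\mathcal G\text{ and }S(A_{\rm odd})=S(A_{\rm even})]\le2/7$.*

**Proof.** For $1\le j\le2m-2$, let $A_j=\{t_j,t_{j-2},\dots\}$. Let $E_j$ be the event that $t_j\in\mathcal T$ and that $S(A_j)$ is a time whose first $j$ coordinates are $g_1,\dots,g_j$. On $E_j$, let $a_j$ be the next coordinate of $S(A_j)$. Both $E_j$ and $a_j$ depend only on $g_1,\dots,g_j$. Note that $E_j$ implies $S(A_j)\ge t_j$.

Let $W_j$ be the event that $E_j$ holds and $g_{j+1}>a_j$. On $W_j$ we have $S(A_j)<t_{j+1}$. Consider a larger index $j'$ of the same parity with $t_{j'}\in\mathcal T$. By (b), $S(A_{j'})=S(A_j)<t_{j'}$, so $E_{j'}$ fails. Thus the events $W_j$ of each parity are disjoint, and (3) gives

$$\sum_j\mathbf{Pr}[E_j\text{ and }g_{j+1}=a_j]\le\frac17\sum_j\mathbf{Pr}[W_j]\le\frac27.$$

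Now suppose that $\mathcal G$ holds and $S(A_{\rm odd})=S(A_{\rm even})=\tau$. By (a), $t_2\le\tau\le t_{2m-1}$. So $t_{j+1}\le\tau<t_{j+2}$ for some $1\le j\le2m-2$, and the first $j+1$ coordinates of $\tau$ are $g_1,\dots,g_{j+1}$.

One of $A_{\rm odd}$ and $A_{\rm even}$ agrees with $A_j$ before $t_{j+2}$. By (b), $S(A_j)=\tau$. Hence $E_j$ holds and $g_{j+1}=a_j$. □

### 6.2 Integrality Gap for Linear $k$-Cut

Identify $\mathcal T$ with $\{1,\dots,K\}$, preserving the order, and let $\beta=16K+1$. In this subsection the labels are $0,\dots,\beta^K-1$. We write them with $K$ digits in base $\beta$, most significant first.

Let $y$ be a random label, independent of the $g_j$, whose digits are independent and uniform in $\{1,\dots,\beta-1\}$. Let $y|\tau$ be obtained from $y$ by setting all digits after position $\tau$ to zero. Then $y|\tau$ is strictly increasing in $\tau$, and $y|K=y$.

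The vertices of the instance are the nondecreasing $m$-tuples of labels, partially ordered coordinatewise. For a set $A$ of at most $m$ times and a label $z$, let $v(A;z)$ be the vertex whose entries are the labels $y|\tau$ for $\tau\in A$, together with $m-|A|$ copies of $z$. We write $v(A)$ when $|A|=m$. The instance has three parts.

- The terminal $s_i$ is the vertex $(i,\dots,i)$.
- There is an *order arc* $(u,v)$ of weight 1 whenever $v\le u$ and $v\ne u$.
- For each outcome of $(g,y)$ in which $\mathcal G$ holds, there is a *test arc* $(v(A_{\rm odd}),v(A_{\rm even}))$. Its weight is the probability of that outcome.

**Lemma 6.2** *The value of (I) on this instance is at most $1/m$.*

**Proof.** Give each vertex the distribution of a uniformly chosen entry. On an order arc, match corresponding entries, at no cost. On a test arc, match $y|t_{2i+1}$ to $y|t_{2i}$ for $1\le i<m$, and match $y|t_1$ to $y|t_{2m}$. Only the last link is rising, and it has mass $1/m$. The test arcs have total weight at most 1. □

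**Lemma 6.3** *Every labeling $f$ with $f(s_i)=i$ for all $i$ costs more than $2/5$.*

**Proof.** We may assume that no order arc is cut, so $f$ is monotone. Define

$$S_y(A)=\min\{\tau:\ f(v(A\cap[1,\tau];y))\le y|\tau\},$$

with $S_y(A)=\infty$ if there is no such $\tau$. For $|A|=m$, define also

$$T_y(A)=\min\{\tau:\ f(v(A))\le y|\tau\}.$$

For each $y$, the map $S_y$ is a stopping rule. Condition (b) is immediate. For (a), if $\tau<\min A$, then the vertex in the definition is the terminal $s_y$, and $y>y|\tau$. If $|A|=m$ and $\tau=\max A$, then that vertex is at most $s_{y|\tau}$, so its label is at most $y|\tau$.

The quantity $T_y(A)$ is allowed to depend on future arrivals. We show that monotonicity makes this dependence rare: for each fixed $A$ of size $m$,

$$\mathbf{Pr}_y[S_y(A)\ne T_y(A)]\le\frac K{\beta-1}=\frac1{16}.\tag{4}$$

Fix $\tau<K$ and the first $\tau$ digits of $y$, and put $A'=A\cap[1,\tau]$. The indicator

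$$\phi(z)=\mathbf 1\big[f(v(A';z))\le y|\tau\big]$$

is then a fixed nonincreasing function of $z$. Let $I$ be the interval of labels that share their first $\tau+1$ digits with $y$. The $\beta-1$ choices of the next digit give disjoint intervals, and $\phi$ is nonconstant on at most one of them.

The interval $I$ contains $y$ and every $y|\tau'$ with $\tau'>\tau$. So both $v(A)$ and $v(A';y)$ lie between $v(A';\min I)$ and $v(A';\max I)$. If $\phi$ is constant on $I$, monotonicity shows that the conditions defining $S_y(A)$ and $T_y(A)$ agree at time $\tau$. At $\tau=K$ they are identical. A union bound over $\tau$ proves (4).

We now combine (4), applied to $A_{\rm odd}$ and to $A_{\rm even}$, with Lemma 6.1, applied for each $y$. With probability at least

$$\frac78-\frac27-\frac2{16}=\frac{13}{28}>\frac25,$$

the event $\mathcal G$ holds and $T_y(A_{\rm odd})\ne T_y(A_{\rm even})$. In that case the two ends of the test arc have different labels. Since $v(A_{\rm odd})\le v(A_{\rm even})$, the head has the larger label, and the arc is cut. □

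The gap of the instance exceeds $2m/5$, and its number of labels satisfies $\log\log\beta^K\le138m$. Adding isolated terminals with larger labels does not change the optimum. Together with Theorem 2, this proves the following.

**Theorem 4** *For Linear $k$-Cut, the integrality gaps of (I) and of (D) are both $\Theta(\log\log k)$.*

### 6.3 Hardness and General Penalties

We use a theorem of Ene, Vondrák and Wu [8], which extends [18]. For a set $\Gamma$ of cost functions on a finite domain, Min-CSP($\Gamma$) asks to minimize a nonnegative weighted sum of functions from $\Gamma$ applied to variables. When these functions are unary or binary, its Basic LP has the form (I).

**Proposition 1** ([8]) *Assume the UGC. Let $\Gamma$ be a finite set of $[0,1]$-valued cost functions on a finite domain that contains $\mathbf 1[a\ne b]$. Let $\alpha\ge1$. If the Basic LP has gap greater than $\alpha$ on some instance of Min-CSP($\Gamma$), then it is NP-hard to approximate Min-CSP($\Gamma$) within a factor $\alpha$.*

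**Theorem 5** *For every $k$ and every penalty $p$, the integrality gap of (I) on instances with unimodal costs is $\Theta(\Lambda(R))$. Moreover, assuming the UGC, there is an absolute constant $c_0>0$ such that the following tasks are NP-hard for fixed $k$ and $p$, whenever the stated factor exceeds 1:*

- *approximating Linear $k$-Cut within $c_0\log\log k$;*
- *approximating labeling with penalty $p$ and unimodal costs within $c_0\Lambda(R)$.*

**Proof.** Let $\Gamma_k$ consist of $\mathbf 1[a<b]$, $\mathbf 1[a\ne b]$, and the unary functions $\mathbf 1[a\ne i]$ for all labels $i$. In the instance of Section 6.2, replace each terminal constraint by a unary cost of weight 1. A labeling that moves a terminal then pays at least 1, so the gap still exceeds $2m/5$, and Proposition 1 applies.

Min-CSP($\Gamma_k$) is a special case of Linear $k$-Cut. Indeed, $\mathbf 1[a<b]$ is one arc, $\mathbf 1[a\ne b]$ is two opposite arcs, and $\mathbf 1[a\ne i]$ is two opposite arcs between a vertex and $s_i$. This proves the first hardness claim.

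Now let $a$ and $b$ attain the maximum in the definition of $R$, and put $k'=\lfloor b/a\rfloor+1>R$. Take an instance of Linear $k'$-Cut with terminals $s_0,\dots,s_{k'-1}$. Form an instance with penalty $p$ on the same graph by fixing the label of $s_i$ to $1+ai$. Its costs are unimodal. The map $i\mapsto1+ai$ turns an integral or fractional solution of the cut instance into a solution of the new instance, and multiplies the cost by at most $p(b)$.

Conversely, given a labeling $f$ of the new instance, choose $\sigma$ uniformly from $\{0,\dots,a-1\}$ and put

$$f'(u)=\min\Big\{k'-1,\ \Big\lfloor\frac{f(u)-1+\sigma}a\Big\rfloor\Big\}.$$

Then $f'(s_i)=i$. By concavity,

$$\mathbf{Pr}[f'(v)>f'(u)]\le\min\Big\{1,\frac{(f(v)-f(u))^+}a\Big\}\le\frac{d(f(u),f(v))}{p(a)}.$$

So the best $\sigma$ gives a cut of weight at most $Q(f)/p(a)$. Since $p(b)\le2p(a)$, both the gap and the hardness of Linear $k'$-Cut carry over with a loss of a factor 2. The gap is always at least 1, which covers bounded $R$. The matching upper bound is Theorem 3. □
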